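# THE SCRAMBLING INDEX OF CONTROLLED MARKOV SET-CHAINS WITH PRIMITIVE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract** Hosaka and Kurano studied stationary policies in controlled Markov set-chains all of whose transition matrices are primitive. We ask what this assumption implies for products of different matrices, which govern non-stationary policies. Among such models with at most $n$ states, the largest finite scrambling index is shown to be $3^{n-\sqrt{8n}}$, up to a factor polynomial in $n$. The lower bound needs only one action. We also prove that testing the assumption is coNP-complete, and that testing finiteness of the index is PSPACE-complete even when the assumption holds. The bounded dependence of discounted rewards on the initial state, known for stationary policies, can fail for periodic policies. When it holds for all Markov policies, the bound can be exponentially larger than for stationary ones.

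## 1. Introduction

Suppose that the transition probabilities of a Markov decision process (MDP) are known only to lie in intervals, and may move within them from period to period. This is the controlled Markov set-chain of Kurano et al. [11], which builds on Hartfiel's theory [6]. Hosaka and Kurano [7] treated its non-discounted case. They considered stationary policies and assumed every admissible matrix to be primitive (Assumption A below). Their Theorem 3.2 shows that the discounted rewards then depend on the initial state only through a term that stays bounded as the discount factor tends to 1.

Under a non-stationary policy, the initial state is forgotten through products of different matrices. The relevant quantity is the scrambling index, the least length at which all such products are scrambling. Scrambling conditions underlie the limit theory of set-chains [6] and the span-contraction method [4][8].

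Our aim is to find how much Assumption A says about this index, and hence how far the estimate in [7] extends beyond stationary policies. The main result is that, under Assumption A, the largest finite index $\nu^*(n)$ on at most $n$ states satisfies

$$\log_3\nu^*(n)=n-\sqrt{8n}+O(\log n). \tag{1.1}$$

Positivity behaves quite differently: if all long products are positive, then so are those of length $(n-1)^2+1$. We also show that positivity of long products can be tested in polynomial time, while Assumption A is coNP-complete and finiteness of the scrambling index is PSPACE-complete.

The closest earlier work concerns arbitrary sets of matrices. For these, Paz [13] bounded a finite scrambling index by $(3^n-2^{n+1}+1)/2$, and Cohen and Sellers [3] obtained the sharp bound $2^n-2$ for positivity. The corresponding decision problems lie in PSPACE [17], and the scrambling problem is NP-hard [2]. Irreducible models have index at most $n$ once every matrix is averaged with the identity [1], but averaging changes the rewards of non-stationary policies. For set-chains under Assumption A we know of no earlier improvement on Paz's bound and no matching example. For MDPs, irreducibility under all stationary policies can be tested in polynomial time [10], whereas the unichain condition is hard to test [15].

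Several of our tools are borrowed. Tracking pairs of disjoint sets is Paz's idea. Theorem 3.1 adapts the shortest-cycle proof of Wielandt's bound (cf. [14], and [16] for tensors). The programs of Section 4 are a form of Orlin's periodic satisfiability [12]. A long delay line driven by a small processor was used for monotone Boolean networks by Just and Enciso [9].

We now fix the notation, following [7]. The state space $S$ has $n\ge2$ elements and the action space $A$ is finite. For each $(i,a)$ we are given a reward $r(i,a)\ge0$ and a nonempty set $\boldsymbol q(i,a)$, consisting of the probability vectors $q$ with $\underline q(\cdot|i,a)\le q\le\overline q(\cdot|i,a)$. The model is an ordinary MDP when $\underline q=\overline q$.

Let $F$ be the set of maps $f:S\to A$, and let $\mathcal Q(f)$ be the set of matrices whose $i$th row lies in $\boldsymbol q(i,f(i))$ for each $i$. Let $\Pi$ be the set of Markov policies $\pi=(f_1,f_2,\ldots)$. For $0<\beta<1$, denote by $\underline\phi_\beta(i,\pi)$ and $\overline\phi_\beta(i,\pi)$ the infimum and supremum of the $i$th component of

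$$\sum_{t\ge0}\beta^tQ_1\cdots Q_t\,r(f_{t+1}),\qquad Q_t\in\mathcal Q(f_t), \tag{1.2}$$

where $r(f)_i=r(i,f(i))$. The dependence on the initial state is measured by

$$\Delta_\beta(\pi):=\max_{i,j}\max\{\underline\phi_\beta(i,\pi)-\underline\phi_\beta(j,\pi),\ \overline\phi_\beta(i,\pi)-\overline\phi_\beta(j,\pi)\}.$$

Put $\mathcal Q:=\bigcup_f\mathcal Q(f)$. A *row of $i$* is a member of $\bigcup_a\boldsymbol q(i,a)$. Choosing one row for each state, independently, always gives a matrix in $\mathcal Q$. A stochastic matrix is *scrambling* if the supports of any two of its rows meet.

**Definition** *The scrambling index $\nu$ is the least $t$ such that every product of $t$ matrices from $\mathcal Q$ is scrambling. The exponent $\gamma$ is the least $t$ such that every such product is positive. Each is $\infty$ if there is no such $t$.*

Section 2 gives a combinatorial description of $\nu$. The upper bounds are proved in Section 3 and the lower bound in Section 4. Section 5 treats complexity and non-stationary policies.

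## 2. Preliminaries

The hypothesis of [7] is the following. We invoke it only where stated.

**Assumption A** *Every $Q\in\mathcal Q$ is primitive.*

State $i$ has a row supported in $Z\subset S$ if and only if, for some $a$,

$$\underline q(j|i,a)=0\ \ (j\notin Z)\qquad\text{and}\qquad\sum_{j\in Z}\overline q(j|i,a)\ge1. \tag{2.1}$$

Write $Z\to Z'$ if every state in $Z$ has a row supported in $Z'$. A *run* is a sequence of pairs $(X_t,Y_t)$ of disjoint nonempty sets, indexed by consecutive times, with $X_t\to X_{t+1}$ and $Y_t\to Y_{t+1}$. Its length is its number of transitions. At time $t$ the states in $X_t$ are called *red*, those in $Y_t$ *blue*, and the others uncoloured.

**Lemma 2.1**

(i) *Some product of length $L$ is not scrambling if and only if there is a run of length $L$.*

(ii) *The following are equivalent: $\nu=\infty$; some run repeats a pair; there is an infinite run.*

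*Proof.* Suppose that rows $i$ and $j$ of $Q_1\cdots Q_L$ have disjoint supports. Let $X_t,Y_t$ be the supports of these rows in $Q_1\cdots Q_t$. They are disjoint, since supports that meet once meet ever after, and so they form a run.

Conversely, given a run, form $Q_{t+1}$ by sending the states of $X_t$ into $X_{t+1}$ and those of $Y_t$ into $Y_{t+1}$. These choices concern different rows, and the product is not scrambling. This proves (i).

Since there are finitely many pairs, a sufficiently long run repeats one. The segment between the repetitions can then be iterated, which gives (ii). □

Call $i\Rightarrow j$ a *forced arc* if every row of $i$ is positive at $j$. In a run, if $i$ is coloured and $i\Rightarrow j$, then $j$ has the same colour one step later.

**Lemma 2.2** *Suppose that every $Q\in\mathcal Q$ is irreducible.*

(i) *If $\emptyset\ne Z_0\to Z_1\to\cdots\to Z_{n-1}$, then $Z_0\cup\cdots\cup Z_{n-1}=S$.*

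(ii) *For each $j$ there is a state $\theta(j)\ne j$ with $\theta(j)\Rightarrow j$.*

*Proof.* Put $W_t=Z_0\cup\cdots\cup Z_t$. If $W_{t+1}=W_t$, then $W_t\to W_t$. Thus $W_t$ is closed under some $Q\in\mathcal Q$, and $W_t=S$. So $W_t$ grows strictly until it equals $S$, proving (i). If (ii) failed for $j$, then $S\setminus\{j\}$ would be closed under some $Q\in\mathcal Q$. □

## 3. Upper Bounds for $\gamma$ and $\nu$

For $Z\subset S$, let $\Phi(Z)$ be the set of states all of whose rows give positive mass to $Z$. The map $\Phi$ is monotone, $\Phi(S)=S$, and $i\Rightarrow j$ means $i\in\Phi(\{j\})$.

**Theorem 3.1** *If $\gamma<\infty$, then $\gamma\le(n-1)^2+1$, and this bound is sharp.*

*Proof.* By induction on $t$, every product of length $t$ is positive at $(i,j)$ when $i\in\Phi^t(\{j\})$. Conversely, choose $Q_s$ so that each state outside $\Phi^{t-s+1}(\{j\})$ gives no mass to $\Phi^{t-s}(\{j\})$. Then $Q_1\cdots Q_t$ vanishes at $(i,j)$ for all $i\notin\Phi^t(\{j\})$. Hence $\gamma$ is the least $t$ with $\Phi^t(\{j\})=S$ for all $j$.

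Let $\gamma<\infty$, so that Lemma 2.2 applies. If $c$ lies on a forced cycle of length $p$, then $c\in\Phi^p(\{c\})$. The sets $\Phi^{kp}(\{c\})$ therefore increase with $k$, strictly until they reach $S$. So $\Phi^{(n-1)p}(\{c\})=S$.

Fix $j$. Iterating $\theta$ gives a forced cycle, of length $p$ say, from which a forced path of length at most $n-p$ leads to $j$. We may take $p\le n-1$. Indeed, if $p=n$, there must be a further forced arc, since otherwise $\Phi$ would map singletons to singletons. That arc closes a shorter cycle with the same property.

It follows that $\Phi^t(\{j\})=S$ for $t=n-p+(n-1)p\le(n-1)^2+1$. Wielandt's matrix [14] attains the bound. □

The next theorem is the upper half of (1.1). Its proof shows where the square root comes from. The states on a forced cycle store almost no information, while a short cycle frequently overwrites the states that depend on it.

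**Theorem 3.2** *There is an absolute constant $C_0$ with the following property. If every $Q\in\mathcal Q$ is irreducible and $\nu<\infty$, then*

$$\nu\le C_0\,n^3\,3^{\,n-\sqrt{8n}}.$$

*Proof.* Take a run on the times $0,\ldots,\nu-1$. Its pairs are distinct by Lemma 2.1. We may assume $\nu>n$.

The graph of the map $\theta$ splits into components. Let the $k$th have $n_k$ states, and let its unique cycle have length $p_k\ge2$. Colours travel round these cycles and never leave them. By Lemma 2.2(i), from time $n$ on each cycle carries both a red and a blue state.

The total number of coloured cycle states is nondecreasing. Split the times $t\ge n$ into at most $n$ intervals, called epochs, on which this number is constant. Within an epoch the colouring of each cycle simply rotates.

Fix an epoch, and let $t$ be a time in it other than the first $n$. Call $j$ *pinned* at $t$ if either $j$ is on a cycle, or the cycle state $\theta^n(j)$ is coloured at time $t-n$. In the second case $j$ has that colour at time $t$. The residues $(t\bmod p_k)_k$ therefore determine which states are pinned and how they are coloured.

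A non-cycle state of component $k$ is pinned for at least two residues modulo $p_k$. So it is pinned at least $2n/p_k-2$ times among any $n$ consecutive times. Put

$$B=\sum_k\Big(p_k+\frac{2(n_k-p_k)}{p_k}\Big).$$

By averaging, any $n$ consecutive times include one at which at least $B-2$ states are pinned. The number of possible pairs $(X_t,Y_t)$ at such times is at most

$$K=3^{\,n-B+2}\prod_kp_k .$$

As the pairs are distinct, the epoch has at most $n(K+2)$ times. Hence

$$\nu\le n+n^2(K+2). \tag{3.1}$$

Now $\log_3K=n+2-\sum_kT_k$, where $T_k=(p_k-2-\log_3p_k)+2n_k/p_k$. If $p_k\ge3$, the bracket is nonnegative, and so

$$T_k\ge\frac{n_k}{n}\Big(p_k+\frac{2n}{p_k}-2-\log_3p_k\Big)\ge\frac{n_k}{n}\big(\sqrt{8n}-2-\log_3n\big).$$

If $p_k=2$, then $T_k=n_k-\log_32\ge n_k/2\ge(n_k/n)(\sqrt{8n}-4)$, because $n/2+4\ge\sqrt{8n}$.

Summing gives $\sum_kT_k\ge\sqrt{8n}-4-\log_3n$, that is, $K\le3^6n\,3^{\,n-\sqrt{8n}}$. The theorem follows from (3.1). □

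## 4. Set-Chains with a Large Scrambling Index

All models in this section have one action. We describe a state by saying that it *forces* a set $U$ and *selects from* a set $V$, not both empty.

- If both are nonempty, $\underline q$ is half the uniform distribution on $U$, and $\overline q=\underline q+\frac12 1_V$.
- If $V=\emptyset$, the only row is uniform on $U$.
- If $U=\emptyset$, then $\underline q=0$ and $\overline q=1_V$.

Such a state has a row supported in $Z$ exactly when $Z$ contains $U$ and, if $V\neq\emptyset$, meets $V$.

We first build a model in which the two colours can stay apart only by executing a given program. We then let the program increment a ternary counter whose digits are "uncoloured", "red" and "blue".

A *program* is a formula $\Gamma$ in conjunctive normal form, with no empty clause and with distinct distinguished variables $u_1,\ldots,u_m,u'_1,\ldots,u'_m$, where $m\ge1$. A *computation* is a sequence of satisfying assignments $\sigma_\tau$ with $\sigma_{\tau+1}(u_k)=\sigma_\tau(u'_k)$ for all $k$. Suppose that the steps of a nondeterministic machine are checked by a Boolean circuit of size $s$. Giving each gate a variable yields a program of size $O(s)$ whose computations are the executions of the machine.

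The *core* of $\Gamma$ is given in Table 1. It has a state for each literal and for each of the following clauses.

- The *red clauses* are the clauses of $\Gamma$ and the sets $\{u,\bar u\}$, one for each variable $u$.
- The *blue clauses* are second copies of the sets $\{u,\bar u\}$.

The set $\{c_0,c_1,c_2\}$ is the *clock*, and layers are counted modulo 3.

Table 1 The Core of a Program

| State | Layer | Forces | Selects from |
|---|---|---|---|
| $c_l$ $(l=0,1,2)$ | $l$ | all core states of layer $l+1$ | $\{\xi,\eta_0\}$ if $l=1$ |
| $\xi$ | 1 | all red clauses | |
| $\eta_0$ | 0 | $\eta_1$ | |
| $\eta_1$ | 1 | all blue clauses | |
| a clause | 2 | | its members |
| a literal | 0 | $\mu_k$ if the literal is $u'_k$ | the clock |
| $\mu_k$ | 1 | $\mu'_k$ | |
| $\mu'_k$ | 2 | the literal $u_k$ | |

We may attach *outer* states, and let $c_0$ select from a set of them. Each outer state either only forces outer states or only selects from the clock.

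The program acts on outer states through *commands*. For a variable $u$ and an outer state $d$, the command "if $u$, then $d$ is red" is an additional red clause $\{\bar u,d\}$. The command "if $u$, then $d$ is blue" is an additional blue clause $\{u,d\}$. A colouring *obeys* a computation if, at each time $3\tau$, every command whose variable is true under $\sigma_\tau$ is fulfilled.

We need the following condition, which the core alone satisfies by Table 1.

**(R)** *From every state, and under every sequence of matrices, the clock is reached with positive probability.*

**Lemma 4.1** *Assume* (R).

(i) *Every infinite run, after possibly exchanging the colours, shifting time and dropping an initial segment, obeys an infinite computation.*

(ii) *Let $(\sigma_\tau)_{\tau_0\le\tau\le\tau_1}$ be a computation, where $\tau_1\le\infty$. Suppose that the outer states are coloured at the times $3\tau_0\le t\le3\tau_1$ so as to obey it. Suppose also that colours pass along the forced arcs between outer states, and that the set from which $c_0$ selects, if there is one, always contains both colours. Then this colouring extends to a run.*

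(iii) *Every irreducible $Q\in\mathcal Q$ is primitive.*

*Proof.* At time $t$, say that a core state of layer $l$ is in *slot* $l-t\pmod 3$. Forced arcs within the core, and arcs from clauses to literals, preserve the slot. The arc from $c_1$ to $\xi$ lowers the slot by 1, and the arc from $c_1$ to $\eta_0$ raises it by 1.

(i) By (R), each colour reaches the clock. A colour that holds the clock state of a slot holds every core state of that slot at all later times. So red and blue own different slots. After exchanging colours and shifting time, we may assume that red owns slot 1 and blue owns slot 2.

When red is at $c_1$, it must select $\xi$, because $\eta_0$ would lie in slot 2. When blue is at $c_1$, it must select $\eta_0$, because $\xi$ would lie in slot 1. Both selections enter slot 0. Consequently, for all large $\tau$, every clause has its nominal colour at time $3\tau-1$, and so has a member of that colour at time $3\tau$.

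In particular, one of $u,\bar u$ is red and the other is blue. Let $\sigma_\tau$ make the red literals true. It satisfies $\Gamma$, and the command clauses show that the commands are fulfilled. The forced path $u'_k,\mu_k,\mu'_k,u_k$ gives $\sigma_{\tau+1}(u_k)=\sigma_\tau(u'_k)$.

(ii) Colour slot 1 red and slot 2 blue. Colour slot 0 as follows.

- Its clock state is uncoloured.
- The state $\xi$ and the red clauses are red. The states $\eta_0,\eta_1$ and the blue clauses are blue.
- At time $3\tau$, a literal is red if it is true under $\sigma_\tau$, and blue otherwise.
- At times $3\tau+1$ and $3\tau+2$ respectively, $\mu_k$ and $\mu'_k$ have the colour that $u'_k$ had at time $3\tau$.

Colours then pass along all forced arcs, and it remains to check the selections. The clock always contains both colours, as does the set from which $c_0$ selects. A red $c_1$ selects $\xi$, and a blue $c_1$ selects $\eta_0$. A clause in slot 1 or 2 selects one of its literals. A clause in slot 0 finds a member of its own colour, because the next assignment satisfies $\Gamma$ and the commands are fulfilled.

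(iii) If $Q(c_1,\xi)>0$, then $Q$ has the walks $c_0,\xi$ and $c_0,c_1,\xi$. Otherwise it has the walks $c_1,\eta_0$ and $c_1,c_2,\eta_0$. In either case two walks with the same ends differ in length by one, so the period is 1. □

**Theorem 4.1** *There is a constant $C$ such that, for all large $n$, some one-action model with at most $n$ states satisfies Assumption A and*

$$n^{-C}\,3^{\,n-\sqrt{8n}}\le\nu<\infty .$$

*Together with Theorem 3.2, this gives* (1.1).

*Proof.* Let $p\ge3$ and $N=Mp+b\le n$, where $M\ge3$ and $0\le b\le p-2$. Put $D=N-2M$. The values of $p$ and $N$ are chosen at the end.

*The outer states.* There is a *ring* $s_0,\ldots,s_{p-1}$, and a *tape* consisting of $d_0,\ldots,d_{N+2}$ and $d'_N,d'_{N+1},d'_{N+2}$.

- Each $s_j$ forces $s_{j+1}$ (indices modulo $p$), and $s_{p-1}$ also forces $d_0$.
- For $j\le N+1$, $d_j$ forces $d_{j+1}$ and $d'_j$ forces $d'_{j+1}$. The state $d_{N-1}$ also forces $d'_N$.
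- The states $d_{N+2}$ and $d'_{N+2}$ select from the clock.
- The state $c_0$ selects from the ring.

The ring leads to the tape and the tape to the clock, so (R) holds. Under any $Q\in\mathcal Q$, the clock leads to the whole core and to some ring state, and from there to all outer states. So $Q$ is irreducible, and Assumption A follows from Lemma 4.1(iii).

*The machine.* It stores a *phase* in $\{0,\ldots,p-1\}$, an *index* in $\{0,\ldots,D-1\}$, a carry bit, and its last two guesses. At step $\kappa$ it guesses $g_\kappa\in\{0,1,2\}$ and writes $w_\kappa\in\{0,1,2\}$. It then advances the phase by one, cyclically.

If the phase is 0 or 1, the step is *idle*. In that case $w_\kappa=0$, and the index and carry are unchanged.

Otherwise the step is *active*. Put $\lambda=0$ if the phase is at least $b+2$, and $\lambda=2$ if not. Put $\varepsilon=1$ if the index is 0, and let $\varepsilon$ be the carry if not. The equation

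$$g_{\kappa-\lambda}+\varepsilon=w_\kappa+3\varepsilon'$$

determines $w_\kappa$ and the new carry $\varepsilon'$. The step is forbidden if the index is $D-1$ and $\varepsilon'=1$. Otherwise the index advances by one, cyclically.

By the choice of $\lambda$, step $\kappa-\lambda-b$ is active, and exactly $b$ steps in $(\kappa-\lambda-b,\kappa]$ are active. Any $Mp$ consecutive steps include $M(p-2)$ active ones. Since $D=M(p-2)+b$, we obtain:

$$\text{step }\kappa-\lambda-N\text{ is active and lies exactly }D\text{ active steps before }\kappa. \tag{4.1}$$

Let $\sigma_\tau$ describe the three steps $3\tau-2$, $3\tau-1$ and $3\tau$. With binary registers, these steps involve only increments, comparisons with constants and operations of bounded size. So they are described by a program of size $O(\log n)$.

For $j=0,1,2$ and $\kappa=3\tau-j$, add the following commands, giving each condition its own variable:

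- $d_j$ is red if $w_\kappa=1$, and blue if $w_\kappa=2$;
- $d_{N+j}$ is red if $g_\kappa\in\{0,1\}$, and blue if $g_\kappa=2$;
- $d'_{N+j}$ is red if $g_\kappa=1$, and blue if $g_\kappa\in\{0,2\}$.

*Finiteness of $\nu$.* Suppose that there is an infinite run, and take the computation given by Lemma 4.1(i). Say that $d_j$ and $d'_j$ have *position* $t-j$ at time $t$. Colours keep their position as they move along the tape.

The first command for step $\kappa$ concerns position $\kappa$, and the other two concern position $\kappa-N$. If $w_{\kappa-N}=1$, both states tested at step $\kappa$ are red, so $g_\kappa=1$. If $w_{\kappa-N}=2$, both are blue, so $g_\kappa=2$. Hence

$$g_\kappa\ge w_{\kappa-N}\quad\text{for all large }\kappa. \tag{4.2}$$

Divide the active steps into blocks of $D$, each starting at index 0. Read the digits written in a block as a ternary number, least significant digit first. This number equals $G+1$, where $G$ has the digits $g_{\kappa-\lambda}$ used in the block, since overflow is forbidden. By (4.1) and (4.2), $G$ is at least the number written in the preceding block.

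The written numbers therefore increase strictly while staying below $3^D$, which is impossible. By Lemma 2.1, $\nu<\infty$.

*A long run.* Let step $\kappa$ have phase $\kappa\bmod p$, and number the active steps consecutively as $\kappa_l$, $l\in\mathbb Z$. Define symbols $z_\kappa$ as follows.

- $z_\kappa=1$ if $\kappa\equiv0$, and $z_\kappa=2$ if $\kappa\equiv1\pmod p$.
- For $0\le k<3^D$, the symbols at $\kappa_{kD},\ldots,\kappa_{kD+D-1}$ are the ternary digits of $k$, least significant first.
- All remaining symbols are 0.

Give step $\kappa_l$ the index $l\bmod D$, and let the machine guess $g_\kappa=z_{\kappa-N}$. By (4.1), in block $k$ with $1\le k<3^D$ it adds 1 to $k-1$ without overflow. It thus writes $w_\kappa=z_\kappa$ at the active steps of these blocks. This gives at least $D(3^D-1)$ consecutive permitted steps.

At time $t$, colour $s_j$ red if $t-j\equiv0$ and blue if $t-j\equiv1\pmod p$. Colour a tape state in position $\kappa$ red if $z_\kappa=1$ and blue if $z_\kappa=2$. If $z_\kappa=0$, leave it uncoloured, except that $d_N,d_{N+1},d_{N+2}$ are then red and $d'_N,d'_{N+1},d'_{N+2}$ are then blue.

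Colours pass along all forced outer arcs, the ring always contains both colours, and all commands are fulfilled. Discard the incomplete triples of steps at the two ends. Lemma 4.1(ii) then gives a run of length at least $D(3^D-1)-7\ge3^D$. So $\nu>3^D$.

*The parameters.* The model has $N+p+O(\log n)$ states. Take $p=\lceil\sqrt{2n}\,\rceil$, and take $N=n-p-O(\log n)$ with $N\not\equiv-1\pmod p$, so that there are at most $n$ states. Then

$$D\ge N-\frac{2N}{p}\ge n-\sqrt{8n}-O(\log n),$$

as required. □

**Remark** Delete the ring, make every step active, and put $\lambda=0$ and $D=N$. The same proof then gives reducible one-action models with $3^nn^{-O(1)}\le\nu<\infty$. So the interval structure alone improves Paz's bound by at most a polynomial factor. The saving $3^{\sqrt{8n}}$ in (1.1) is due to irreducibility. We have not determined the polynomial factor in (1.1).

## 5. Complexity and Non-stationary Policies

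**Theorem 5.1** *For models with rational data, the following hold.*

(i) *Whether $\gamma<\infty$ can be decided in polynomial time.*

(ii) *Deciding Assumption A is coNP-complete. It is hard for one-action models and for ordinary MDPs with two actions, in both cases even when every $Q\in\mathcal Q$ is irreducible.*

(iii) *Deciding whether $\nu<\infty$ is PSPACE-complete. It is hard even for one-action models satisfying Assumption A.*

*Proof.* (i) By (2.1), $\Phi$ is computable in polynomial time. By Theorem 3.1, it suffices to iterate it $(n-1)^2+1$ times on each singleton.

(ii) Assumption A fails exactly when there are sets $Z_i$ such that each $i$ has a row supported in $Z_i$ and the matrix with rows $1_{Z_i}$ is not primitive. Such sets can be checked in polynomial time.

For hardness we use graph 3-colourability, which is NP-complete [5]. By adding bridges and a pendant vertex, we may assume that the graph is connected and has a vertex of degree one.

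Take states $(v,k)$, where $v$ is a vertex and $k$ is a residue modulo $3\deg v$. Let $(v,k)$ force $(v,k+1)$. Number the neighbours of $v$ from 0. If $u$ is the $l$th, let $(v,3l)$ also select from $\{(u,0),(u,2)\}$.

Every $Q\in\mathcal Q$ is irreducible, by connectivity, and has a cycle of length 3. So $Q$ is imprimitive exactly when some map $\chi:S\to\mathbb Z_3$ increases by one along each of its arcs. The forced arcs require $\chi(v,k)=\chi_v+k$ for some constants $\chi_v$. An arc from $(v,3l)$ to $(u,0)$ then requires $\chi_u=\chi_v+1$, and an arc to $(u,2)$ requires $\chi_u=\chi_v-1$.

Hence an imprimitive $Q$ exists exactly when the graph is 3-colourable. Turning the two selections into two actions gives the statement for MDPs.

(iii) A run that repeats a pair can be guessed step by step in polynomial space. Membership in PSPACE follows from Lemma 2.1 and Savitch's theorem [5].

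For hardness, take a deterministic polynomial-space Turing machine and an input on which it halts within $2^m$ steps, with $m$ polynomial in the input length. Let halting configurations repeat. Write a program whose registers hold a configuration and a counter in $\{0,\ldots,2^m\}$. While the counter is below $2^m$, both advance. At $2^m$ a step is permitted only if the configuration is accepting, and this step restores the initial configuration with counter 0.

The program has polynomial size, and it has an infinite computation exactly when the input is accepted. Consider its core, without outer states. Every state leads to the clock and the clock leads to every state, so Assumption A holds by Lemma 4.1(iii). By Lemmas 2.1 and 4.1, $\nu<\infty$ exactly when the input is rejected. Since PSPACE is closed under complement, this proves (iii). □

We now return to the discounted rewards. To a model built from forcing and selecting states we attach an *associated MDP*. An action in it chooses one selected state, which receives all the free probability, together with a reward 0 or 1. This MDP has the same runs as the original model, and its matrices are among the original ones. It therefore has the same $\nu$ and inherits Assumption A.

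**Lemma 5.1**

(i) *In any model with $\nu<\infty$, we have $\sup_{\pi,\beta}\Delta_\beta(\pi)<\infty$.*

(ii) *If an associated MDP has a run of length $L\le\infty$, then some $\pi\in\Pi$ satisfies $\Delta_\beta(\pi)\ge\sum_{t=0}^{L}\beta^t$ for all $\beta$.*

*Proof.* (i) Dobrushin's ergodicity coefficient is continuous, is submultiplicative, and is less than 1 exactly on scrambling matrices [14]. It is also the operator norm for the span seminorm. By compactness, it is at most some $\rho<1$ on all products of length $\nu$.

So any two components of a vector (1.2) differ by at most $\nu\max r/(1-\rho)$. The same bound holds for their infima and for their suprema.

(ii) At time $t\le L$, choose reward 1 on $X_t$. Choose reward 0 at all other states and times. While the run lasts, choose rows that follow it. The discounted reward is then $\sum_{t=0}^L\beta^t$ from $X_0$ and 0 from $Y_0$. □

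**Corollary 5.1**

(i) *For all large $n$ there is an ordinary MDP with at most $n$ states and rewards in $\{0,1\}$ which satisfies Assumption A and*

$$\sup_{f\in F,\,\beta}\Delta_\beta(f)=O(n\log^2n),\qquad n^{-C}3^{\,n-\sqrt{8n}}\le\sup_{\pi\in\Pi,\,\beta}\Delta_\beta(\pi)<\infty,$$

*where $f$ stands for the stationary policy $(f,f,\ldots)$.*

(ii) *For ordinary MDPs satisfying Assumption A, deciding whether $\sup_{\pi,\beta}\Delta_\beta(\pi)<\infty$ is PSPACE-hard.*

*Proof.* Apply Lemma 5.1 to the MDPs associated with the models of Theorem 4.1 and Theorem 5.1(iii). Only the bound for stationary policies remains to be shown.

In the model of Theorem 4.1, from any state the clock is reached within $n$ steps with probability at least $1/2$. Each clock arc has probability $\Omega(1/\log n)$. So under any fixed matrix, the hitting time $T$ of $c_0$ has mean $O(n\log^2n)$.

Let $v$ be the discounted reward of a stationary policy, and let $r_t$ be the reward at time $t$. Then

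$$v(i)-v(c_0)=E_i\sum_{t<T}\beta^t\big(r_t-(1-\beta)v(c_0)\big).$$

Each term lies in $[-1,1]$, which gives the bound. □

We close with a numerical example in which Assumption A holds and $\nu=\infty$. Its data are given in Table 2.

Table 2 A Four-State Set-Chain

| State $i$ | $q(1\vert i)$ | $q(2\vert i)$ | $q(3\vert i)$ | $q(4\vert i)$ |
|---|---|---|---|---|
| 1 | 0 | 1 | 0 | 0 |
| 2 | 0 | 0 | 1 | 0 |
| 3 | 0 | 0 | 0 | 1 |
| 4 | 0.5 | $[0,0.5]$ | 0 | $[0,0.5]$ |

Every admissible matrix has the cycle $1,2,3,4$ and also a cycle of length 3 or 1, so it is primitive.

Let $X_t$ pass cyclically through $\{1,2\},\{2,3\},\{3,4\},\{4,1\}$, starting at $t=0$, and let $Y_t$ be its complement. This is an infinite run, in which state 4 selects 4 at even times and 2 at odd times.

In the associated MDP, the construction of Lemma 5.1(ii) gives a policy of period four. Its Abel-sum of rewards is 1 from states 1 and 2, and 0 from states 3 and 4. So under Assumption A alone, the state-independent expansion of [7, Theorem 3.2] does not extend to periodic policies.

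## References

[1] M. Akian, S. Gaubert, U. Naepels and B. Terver: Solving irreducible stochastic mean-payoff games and entropy games by relative Krasnoselskii-Mann iteration. arXiv:2305.02458 (2023).

[2] V. D. Blondel and A. Olshevsky: How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard. *SIAM Journal on Control and Optimization*, **52** (2014) 2707–2726.

[3] J. E. Cohen and P. H. Sellers: Sets of nonnegative matrices with positive inhomogeneous products. *Linear Algebra and its Applications*, **47** (1982) 185–192.

[4] A. Federgruen, P. J. Schweitzer and H. C. Tijms: Contraction mappings underlying undiscounted Markov decision problems. *Journal of Mathematical Analysis and Applications*, **65** (1978) 711–730.

[5] M. R. Garey and D. S. Johnson: *Computers and Intractability* (Freeman, San Francisco, 1979).

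[6] D. J. Hartfiel: *Markov Set-Chains* (Springer-Verlag, Berlin, 1998).

[7] M. Hosaka and M. Kurano: Non-discounted optimal policies in controlled Markov set-chains. *Journal of the Operations Research Society of Japan*, **42**, No. 3 (1999).

[8] M. Hosaka and M. Kurano: A span seminorm approach to controlled Markov set-chains. Chiba University repository, item 900024419.

[9] W. Just and G. A. Enciso: Exponentially long orbits in Boolean networks with exclusively positive interactions. *Nonlinear Dynamics and Systems Theory*, **11** (2011) 275–284.

[10] L. C. M. Kallenberg: Classification problems in MDPs. In *Markov Processes and Controlled Markov Chains* (Kluwer, Dordrecht, 2002), 151–165.

[11] M. Kurano, J. Song, M. Hosaka and Y. Huang: Controlled Markov set-chains with discounting. *Journal of Applied Probability*, **35** (1998) 293–302.

[12] J. B. Orlin: The complexity of dynamic languages and dynamic optimization problems. *Proceedings of the 13th ACM Symposium on Theory of Computing* (1981) 218–227.

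[13] A. Paz: Definite and quasidefinite sets of stochastic matrices. *Proceedings of the American Mathematical Society*, **16** (1965) 634–641.

[14] E. Seneta: *Non-negative Matrices and Markov Chains* (Springer-Verlag, New York, 1981).

[15] J. N. Tsitsiklis: NP-hardness of checking the unichain condition in average cost MDPs. *Operations Research Letters*, **35** (2007) 319–323.

[16] P. Yuan, Z. He and L. You: A conjecture on the primitive degree of tensors. *Linear Algebra and its Applications*, **450** (2014) 175–185.

[17] Monitorability in multiplayer partially observable stochastic games. arXiv:2612.28241 (2026).
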